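# The Factor e/(e−1): A Sharp Limit for Stationary Binary Inputs to the Feedback-Free Poisson Channel at Fixed Average Sojourn Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinzger-D'Angelo and Koeppl used the asymptotic conditional intensity distribution (ACID) to show numerically that a semi-Markov input to the Poisson channel can carry about 5% more information than the random telegraph input with the same average sojourn times. We determine how large this gain can be. Without feedback, for every dark current and all average sojourn times, no stationary binary input exceeds the telegraph information rate by more than the factor $e/(e-1)\approx1.582$. For every dark current, cyclic multi-state models approach this factor as the number of states grows and one input level becomes rare. The bound follows from a convex order relation between ACIDs, so it also covers the causal mean square error and the detection error. For positive dark current, one explicit finite-memory filter meets all these error bounds. The same constant is sharp in white Gaussian noise. For inputs with $d$ levels, the corresponding factor grows at least linearly in $d$.

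## I. Introduction

The peak-limited Poisson channel reaches its capacity with On–Off inputs only in the limit of infinitely fast switching [1], [2]. A promoter or an optical modulator switches at a finite rate, and this can be modeled by constraining its average On and Off times. The simplest input with given averages is the random telegraph process. Whether it is a good substitute for the best input depends on how much can be gained by shaping or correlating the sojourn times.

Earlier work approaches slow inputs from four sides. (i) Capacity bounds are known under a minimal time between transitions [3] and under spectral constraints [4]. (ii) Under average sojourn time constraints, the telegraph rate was computed and optimized in [5], which bounds the capacity from below. (iii) Individual non-Markovian inputs can be evaluated through the ACID [6] or through Markov renewal theory [7]. (iv) Sliding-window detectors for hidden regimes, including regimes with non-geometric sojourn times, are analyzed in [8].

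The closest work is the Double On Single Off case study of Sinzger-D'Angelo and Koeppl [6]. They replaced the exponential On time by an Erlang time with the same mean, and the rate rose from $0.096$ to $0.101$. They asked which sojourn time distributions are optimal. Evaluating examples cannot show where such improvements end, and we know of no earlier constant-factor bound for them.

### A. A comparison of ACIDs replaces their computation

Let $X$ be a stationary binary input without feedback, and let $M^\theta$ be the telegraph input whose average sojourn times are those of $X$ divided by $\theta>0$. We prove that the information rates satisfy

$$\bar{\mathbb I}(M^\theta)\ \ge\ (1-e^{-\theta})\,\bar{\mathbb I}(X). \tag{1}$$

The constant is best possible for every $\theta$ and every dark current. The case $\theta=1$ gives the factor $e/(e-1)$. The input need not be semi-Markov or ergodic, and it need not have a finite-dimensional sufficient statistic. Section II proves the inequality, and Section III constructs the extremal examples.

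### B. Origin of the tools

We reduce the problem to a family of tests that read the output backwards in time. The decomposition of a loss into testing risks is classical [9]. The use of stochastic order to find a worst case follows robust testing and change detection [10], [11], and our integrated likelihood ratios are of Shiryaev–Roberts type [12]. The two-budget argument in Section II-C resembles the primal–dual analysis of online allocation, where $1-1/e$ also appears [13].

## II. Method

### A. Input class and comparison theorem

Fix $0\le\lambda_0<\lambda_1$ and put $\Delta\lambda=\lambda_1-\lambda_0$ and $\lambda(z)=\lambda_0+z\Delta\lambda$. An *input* is a stationary, right-continuous, piecewise constant process $(X_t)_{t\in\mathbb R}$ with values in $\{0,1\}$. Given the whole input path, the output $Y$ is a Poisson process with intensity $\lambda(X_t)$.

Let $p=\mathbb P[X_0=1]$ and $q=1-p$. Let $\nu\in(0,\infty)$ be the mean number of switches from Off to On per unit time. Switches alternate, so the opposite direction has the same frequency. We write $X\in\mathcal S(k_1,k_2)$, where

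$$k_1=\nu/q,\qquad k_2=\nu/p,\qquad \gamma:=k_1+k_2=\nu/(pq).$$

The average Off and On times are $1/k_1$ and $1/k_2$. The telegraph input $M^\theta$ is the stationary Markov chain with rate $\theta k_1$ for $0\to1$ and rate $\theta k_2$ for $1\to0$. We abbreviate $M=M^1$.

Let $\Pi_X$ be the conditional probability of $X_0=1$ given the counts before time $0$. By stationarity and martingale convergence, the ACID is the law of $\lambda(\Pi_X)$. With $\phi(z)=z\ln z$, Liptser's formula [14] states that the mutual information on $[0,T]$ equals $\int_0^T\mathbb E[\phi(\lambda(X_t))-\phi(\hat\lambda_t)]\,dt$. Here $\hat\lambda_t$ is the conditional mean of $\lambda(X_t)$ given the counts in $[0,t)$. Hence the information rate exists, and

$$\bar{\mathbb I}(X)=\mathbb E[\Phi_I(\Pi_X)],\qquad \Phi_I(z)=z\phi(\lambda_1)+(1-z)\phi(\lambda_0)-\phi(\lambda(z)).$$

Let $\mathcal C$ be the class of continuous concave functions on $[0,1]$ that vanish at both ends, and put $\mathcal R_\Phi(X)=\mathbb E[\Phi(\Pi_X)]$. The choices $\Phi_I$, $z(1-z)$ and $\min(z,1-z)$ give the information rate, the minimal causal mean square error and the minimal causal error probability.

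**Theorem II.1.** *For all $0\le\lambda_0<\lambda_1$, $X\in\mathcal S(k_1,k_2)$, $\theta>0$ and $\Phi\in\mathcal C$,*

$$\mathcal R_\Phi(M^\theta)\ \ge\ (1-e^{-\theta})\,\mathcal R_\Phi(X). \tag{2}$$

Subtracting a convex function from its chord gives an equivalent form. For every continuous convex $g$ on $[\lambda_0,\lambda_1]$,

$$\mathbb E[g(\lambda(\Pi_{M^\theta}))]\le(1-e^{-\theta})\,\mathbb E[g(\lambda(\Pi_X))]+e^{-\theta}\,\mathbb E[g(\lambda(X_0))].$$

To begin the proof, note that every $\Phi\in\mathcal C$ has the representation

$$\Phi(z)=\int_{(0,1)}\min\{(1-s)z,\ s(1-z)\}\,\mu(ds),\qquad \mu=-\Phi''\ge0. \tag{3}$$

It therefore suffices to fix $s\in(0,1)$ and compare

$$R_X(s)=\mathbb E[\min\{(1-s)\Pi_X,\ s(1-\Pi_X)\}].$$

A *test* is a $\{0,1\}$-valued function $\delta$ of the counts before time $0$. The quantity $R_X(s)$ is the minimum over all tests of the risk

$$R_X(s,\delta)=(1-s)\,\mathbb P[X_0=1,\delta=0]+s\,\mathbb P[X_0=0,\delta=1].$$

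### B. Reduction to a single switch

From now on time runs backwards. Let $N_t$ be the number of counts in $[-t,0)$, with natural filtration $\mathcal F_t$. Under $\mathbb P_i$, let $N$ be a Poisson process of rate $\lambda_i$. Let $U\in[0,\infty]$ be the backward recurrence time of the input, that is, the time since its last switch. The event $\{X_0=i,\ U\le u\}$ requires a switch into state $i$ during $[-u,0]$. Thus

$$\mathbb P[X_0=i,\ U\le u]\le\nu u. \tag{4}$$

Call a test *monotone* if adding counts never changes its value from $1$ to $0$. Let $g_i(u)$ be the probability of $\delta\ne i$ when the reversed input equals $i$ on $[0,u)$ and $1-i$ afterwards.

**Theorem II.2.** *Every monotone test and every $X\in\mathcal S(k_1,k_2)$ satisfy*

$$R_X(s,\delta)\le(1-s)\,\nu\int_0^{1/k_2}g_1(u)\,du+s\,\nu\int_0^{1/k_1}g_0(u)\,du. \tag{5}$$

*Proof.* Raising the input amounts to superposing extra counts. Hence $g_1$ is nonincreasing on $[0,\infty]$, and on $\{X_0=1\}$ the probability of $\delta=0$ given the input path is at most $g_1(U)$. By (4), the law of $U$ given $X_0=1$ stochastically dominates the uniform law on $[0,1/k_2]$. Since $pk_2=\nu$, this gives the first term. The second follows in the same way. ∎

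### C. A test with two budgets

In this subsection and the next, assume $\lambda_0>0$. The density of $\mathbb P_1$ with respect to $\mathbb P_0$ on $\mathcal F_t$ is

$$L_t=(\lambda_1/\lambda_0)^{N_t}e^{-\Delta\lambda\,t}.$$

Define

$$f_t=s+(1-s)L_t,\qquad a_t=\frac{\nu}{sq}\int_0^tf_u\,du,\qquad b_t=\frac{\nu}{(1-s)p}\int_0^t\frac{f_u}{L_u}\,du. \tag{6}$$

For $m>0$, let $\tau_m$ be the time at which $\max(a_t,b_t)$ reaches $m$. Put $\delta_m=1$ if $a_{\tau_m}=m$, and $\delta_m=0$ otherwise. Raising the path $L$ raises $a$ and lowers $b$, so $\delta_m$ is monotone.

With $w_t=(1-s)L_t/s$ we have

$$pa_t+qb_t=\gamma\int_0^t\big[p^2(1+w_u)+q^2(1+w_u^{-1})\big]du\ \ge\ \gamma t.$$

Consequently $\tau_m\le m/\gamma$, which justifies optional stopping below. Set

$$H(m)=\nu\,\mathbb E_0\int_0^{\tau_m}f_t\,dt.$$

**Theorem II.3.** *Let $\lambda_0>0$. Then*

*(i) $R_X(s,\delta_1)\le H(1)$ for every $X\in\mathcal S(k_1,k_2)$;*

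*(ii) $H(m)\ge\min(m,1)\,H(1)$ for every $m>0$.*

*Proof.* (i) Write $\tau=\tau_1$ and $\delta=\delta_1$. On $\mathcal F_\tau$, the two single-switch inputs produce the $\mathbb P_0$-densities $L_{u\wedge\tau}$ and $L_\tau/L_{u\wedge\tau}$. Therefore

$$g_1(u)=\mathbb E_0[(1-\delta)L_{u\wedge\tau}],\qquad g_0(u)=\mathbb E_0[\delta L_\tau/L_{u\wedge\tau}].$$

Since $\tau\le1/\gamma<\min(1/k_1,1/k_2)$, the right side of (5) equals $\mathbb E_0[(1-\delta)W_1+\delta W_0]$, where

$$W_1=(1-s)\Big[\nu\int_0^\tau L_u\,du+(p-\nu\tau)L_\tau\Big],\qquad W_0=s\Big[\nu L_\tau\int_0^\tau\frac{du}{L_u}+q-\nu\tau\Big].$$

Put

$$V=(1-s)\nu\int_0^\tau L_u\,du+s\nu L_\tau\int_0^\tau\frac{du}{L_u}.$$

By (6),

$$W_1=V+(1-s)pL_\tau(1-b_\tau),\qquad W_0=V+sq(1-a_\tau).$$

We have $b_\tau=1$ when $\delta=0$, and $a_\tau=1$ when $\delta=1$. So the right side of (5) is $\mathbb E_0[V]$. Finally, $\mathbb E_0[\mathbf 1_{u<\tau}L_\tau/L_u]=\mathbb P_0[u<\tau]$, and Fubini's theorem gives $\mathbb E_0[V]=H(1)$.

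(ii) The function $H$ is nondecreasing, so let $m<1$. Write $\tau=\tau_m$, $\delta=\delta_m$ and

$$\rho=sq\,\mathbb P_0[\delta=1]+(1-s)p\,\mathbb P_1[\delta=0].$$

Split $H(1)-H(m)$ according to the $\mathcal F_\tau$-measurable value of $\delta$, and change measure on $\{\delta=0\}$. This gives

$$H(1)-H(m)=sq\,\mathbb E_0[\delta(a_{\tau_1}-a_\tau)]+(1-s)p\,\mathbb E_1[(1-\delta)(b_{\tau_1}-b_\tau)]\le(1-m)\rho. \tag{7}$$

Next let $v_0(t)=\mathbb P_0[\delta=1\mid\mathcal F_t]$ and $v_1(t)=\mathbb P_1[\delta=0\mid\mathcal F_t]$. Fixing the counts up to $t$ and superposing extra counts after $t$ shows, by monotonicity, that $v_0(t)+v_1(t)\le1$. Hence

$$\begin{aligned}m\rho&=sq\,\mathbb E_0[\delta a_\tau]+(1-s)p\,\mathbb E_1[(1-\delta)b_\tau]\\&=\nu\,\mathbb E_0\int_0^\tau f_t\,\big(v_0(t)+v_1(t)\big)\,dt\ \le\ H(m).\end{aligned}$$

Together with (7), this yields $H(1)\le H(m)/m$. ∎

### D. A lower bound for the random telegraph model

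The same two budgets control the exact filter of the telegraph input.

**Theorem II.4.** *For $\lambda_0>0$ and $\theta>0$,*

$$R_{M^\theta}(s)\ \ge\ \theta\nu\,\mathbb E_0\int_0^\infty f_t\,e^{-\theta\max(a_t,b_t)}\,dt. \tag{8}$$

*Proof.* Multiplying both rates by $\theta$ multiplies $\nu$, $a$ and $b$ by $\theta$. We may thus take $\theta=1$. The stationary two-state chain is reversible, so the reversed input has the same rates.

Fix $T>0$. Let $\Lambda_i(t)$ be the $\mathbb P_0$-density of the reversed counts in $(t,T]$, given that the reversed chain is in state $i$ at time $t$. Under $\mathbb P_0$, it has mean one and is independent of $\mathcal F_t$. The smallest risk of an $\mathcal F_T$-measurable test is

$$R_{M,T}(s)=\mathbb E_0\big[\min\{(1-s)p\Lambda_1(0),\ sq\Lambda_0(0)\}\big]. \tag{9}$$

For a fixed count path, conditioning on the first switch after $t$ gives

$$\begin{aligned}L_t\Lambda_1(t)&=e^{-k_2(T-t)}L_T+\int_t^Tk_2e^{-k_2(u-t)}L_u\Lambda_0(u)\,du,\\ \Lambda_0(t)&=e^{-k_1(T-t)}+\int_t^Tk_1e^{-k_1(u-t)}\Lambda_1(u)\,du.\end{aligned}$$

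Both left sides are therefore absolutely continuous, and almost everywhere

$$(L\Lambda_1)'=k_2L(\Lambda_1-\Lambda_0),\qquad \Lambda_0'=k_1(\Lambda_0-\Lambda_1).$$

Put $K_t=s\Lambda_1(t)+(1-s)L_t\Lambda_0(t)$. Using (6), we obtain

$$\begin{aligned}\big[(1-s)p\,e^{-b}L\Lambda_1\big]'&=\nu e^{-b}\big[-f\Lambda_1+(1-s)L(\Lambda_1-\Lambda_0)\big]=-\nu e^{-b}K,\\ \big[sq\,e^{-a}\Lambda_0\big]'&=\nu e^{-a}\big[-f\Lambda_0+s(\Lambda_0-\Lambda_1)\big]=-\nu e^{-a}K.\end{aligned}$$

Integrate over $[0,T]$ and discard the nonnegative terminal values. Both entries of the minimum in (9) are then at least

$$\nu\int_0^Te^{-\max(a_t,b_t)}K_t\,dt.$$

Take expectations, using $\mathbb E_0[K_t\mid\mathcal F_t]=f_t$. As $T\to\infty$, martingale convergence gives $R_{M,T}(s)\to R_M(s)$, and (8) follows. ∎

### E. Proof of the comparison theorem

Let $\lambda_0>0$. Insert

$$e^{-\theta\max(a_t,b_t)}=\int_0^\infty\theta e^{-\theta m}\,\mathbf 1_{t<\tau_m}\,dm$$

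into (8). Theorem II.3 gives

$$\begin{aligned}R_{M^\theta}(s)&\ge\theta^2\int_0^\infty e^{-\theta m}H(m)\,dm\ \ge\ H(1)\,\theta^2\int_0^\infty e^{-\theta m}\min(m,1)\,dm\\&=(1-e^{-\theta})H(1)\ \ge\ (1-e^{-\theta})R_X(s,\delta_1)\ \ge\ (1-e^{-\theta})R_X(s).\end{aligned} \tag{10}$$

For $\lambda_0=0$, superpose an independent Poisson process of rate $h>0$ and mark the resulting risks by a superscript $h$. This degrades the observation, so $R_X\le R_X^h$. A window of length $T$ is unaffected with probability at least $1-hT$. Thus

$$(1-e^{-\theta})R_X(s)\le R^h_{M^\theta}(s)\le R_{M^\theta,T}(s)+hT.$$

Let $h\to0$ and then $T\to\infty$. In both cases, integration against $\mu$ in (3) proves Theorem II.1. ∎

### F. An approximate filter for unknown sojourn time distributions

The tests for different $s$ combine into one estimator. Let $\lambda_0>0$ and let $T^*\in(0,1/\gamma]$ solve

$$(1-k_1T)(1-k_2T)=k_1k_2\int_0^TL_u\,du\int_0^T\frac{du}{L_u}.$$

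On $[0,1/\gamma]$ the left side decreases from $1$ to $k_1k_2/\gamma^2$. By the Cauchy–Schwarz inequality, the right side increases from $0$ to at least that value. So $T^*$ exists and is unique. Define $\tilde\Pi$ by

$$\frac{\tilde\Pi}{1-\tilde\Pi}=\frac{k_1\int_0^{T^*}L_u\,du}{1-k_1T^*}. \tag{11}$$

This filter uses only the channel parameters, the two average sojourn times and the last $1/\gamma$ time units of the output.

With $\mu$ from (3), the loss associated with $\Phi\in\mathcal C$ is

$$d_\Phi(x,z)=\int\big[(1-s)x\,\mathbf 1_{z<s}+s(1-x)\,\mathbf 1_{z\ge s}\big]\,\mu(ds).$$

For example, $\Phi(z)=z(1-z)$ gives the squared error. The exact filter has expected loss $\mathcal R_\Phi(X)$.

**Theorem II.5.** *For $\lambda_0>0$, every $X\in\mathcal S(k_1,k_2)$ and every $\Phi\in\mathcal C$,*

$$\mathbb E[d_\Phi(X_0,\tilde\Pi)]\le\frac e{e-1}\,\mathcal R_\Phi(M).$$

*Proof.* For $0<t\le1/\gamma$, put

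$$o=\frac s{1-s},\qquad o_-(t)=\frac{k_1\int_0^tL_u\,du}{1-k_1t},\qquad o_+(t)=\frac{1-k_2t}{k_2\int_0^tL_u^{-1}du}.$$

Then $a_t\ge1$ is equivalent to $o\le o_-(t)$, and $b_t\ge1$ is equivalent to $o\ge o_+(t)$. The function $o_-$ is strictly increasing, $o_+$ is strictly decreasing, and they meet at $T^*$. Hence $\delta_1=\mathbf 1_{\tilde\Pi\ge s}$. Now integrate (10), with $\theta=1$, against $\mu$. ∎

## III. Case studies

### A. Cyclic models approach the bound

Designate one input state as *rare* and the other as *common*. Denote their intensities by $\alpha$ and $\beta$, and require $\beta>0$. Thus Off can always be the rare state, and On can be the rare state if $\lambda_0>0$. For small $\varepsilon>0$, put

$$D=\alpha\ln(\alpha/\beta)-\alpha+\beta>0,\qquad \ell=D^{-1}\ln(1/\varepsilon).$$

Let $\Xi$ be the indicator that $X_0$ is the rare state. Put $\Psi(z)=\Phi(z)$ if On is rare, and $\Psi(z)=\Phi(1-z)$ if Off is rare. We assume

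$$0<\Psi'(0)<\infty. \tag{12}$$

This holds for the mean square error and the error probability. It also holds for the information rate, where $\Psi'(0)=D$.

The filter needs about $\ell$ time units to recognize a state of probability $\varepsilon$. The following lemma, proved in Appendix A, makes this precise.

**Lemma III.1.** *Assume (12) and fix $\eta\in(0,1)$ and $K<\infty$. As $\varepsilon\to0$, uniformly over inputs with $\mathbb P[\Xi=1]\le\varepsilon$ and $\nu\le K\varepsilon/\ell$,*

$$\mathcal R_\Phi(X)\le\Psi'(0)\,\mathbb P[\Xi=1,\ U\le(1+\eta)\ell]+o(\varepsilon). \tag{13}$$

*If in addition $X$ is an alternating renewal process with exponential sojourn times in the common state, then*

$$\mathcal R_\Phi(X)\ge\Psi'(0)\,\mathbb P[\Xi=1,\ U\le(1-\eta)\ell]-o(\varepsilon). \tag{14}$$

Let $G>0$ be a random variable with mean one. Let $X^{\varepsilon,G}$ be the stationary alternating renewal input whose rare sojourn times are distributed as $\ell G$ and whose common sojourn times are exponential with mean $\ell(1-\varepsilon)/\varepsilon$.

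**Theorem III.2.** *Assume (12), and let $M^\theta$ be the telegraph input associated with $X^{\varepsilon,G}$. As $\varepsilon\to0$,*

$$\frac{\mathcal R_\Phi(X^{\varepsilon,G})}{\varepsilon\Psi'(0)}\to\mathbb E[\min(G,1)],\qquad \frac{\mathcal R_\Phi(M^\theta)}{\varepsilon\Psi'(0)}\to1-e^{-\theta}.$$

*Hence, for such $\Phi$, the constant in (2) is best possible for every $\theta>0$. In particular, for all $0\le\lambda_0<\lambda_1$,*

$$\sup_{k_1,k_2>0}\ \sup_{X\in\mathcal S(k_1,k_2)}\frac{\bar{\mathbb I}(X)}{\bar{\mathbb I}(M)}=\frac e{e-1}.$$

*Proof.* For $X^{\varepsilon,G}$ we have $\mathbb P[\Xi=1]=\varepsilon$ and $\nu=\varepsilon/\ell$. The stationary age distribution gives

$$\mathbb P[U\le x\ell\mid\Xi=1]=\int_0^x\mathbb P[G>y]\,dy=\mathbb E[\min(G,x)].$$

For $M^\theta$ the switching frequency is $\theta\varepsilon/\ell$, and the same probability equals $1-e^{-\theta x}$. Apply Lemma III.1 and let $\eta\to0$. The choice $G\equiv1$ proves sharpness. ∎

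A sojourn of fixed length $\ell$ ends just as the filter recognizes it. The telegraph input spends a fraction $1/e$ of its time in the rare state after being recognized, and that time contributes no information to leading order.

**Remark III.1.** A cycle with one common phase and $n$ rare phases of equal rates has an Erlang variable $G$, for which $\mathbb E[\min(G,1)]=1-n^ne^{-n}/n!$. Its limiting gain over $M$ is as follows.

| $n$ | 1 | 2 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| gain | 1 | 1.154 | 1.384 | 1.519 | 1.582 |

Without dark current, these models have a single On state and $n$ Off states. The supremum is therefore approached within the simplest class of [6], where the backward recurrence time of $Y$ alone determines the conditional intensity.

**Remark III.2 (Gaussian channel).** Theorems II.1, II.5 and III.2 also hold for $dY_t=\sqrt\kappa\,X_t\,dt+dB_t$, with $\kappa>0$ and an independent Brownian motion $B$. Take $\ln L_t=\sqrt\kappa\,(Y_0-Y_{-t})-\kappa t/2$, and call a test monotone if it is nondecreasing in the path $L$. Raising the input with the noise held fixed raises $L$, which replaces superposition. The other steps of Section II use only independent increments and the product form of the likelihood. Appendix A applies with $D=\kappa/2$. By Duncan's theorem [15], the information rate corresponds to $\Phi(z)=\kappa z(1-z)/2$.

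### B. Double On single Off

The method also gives an explicit bound at fixed parameters.

**Theorem III.3.** *Let $\lambda_0=0$ and $\lambda_1=1$, and let $t_s>0$ solve $(1-s)t+s(e^t-1)=(1-s)/k_2$. Every $X\in\mathcal S(k_1,k_2)$ satisfies*

$$\bar{\mathbb I}(X)\le\int_0^1\min\Big\{sq,\ \nu\big[st_s+(1-s)(1-e^{-t_s})\big]\Big\}\frac{ds}s. \tag{15}$$

*Proof.* The test $\delta\equiv1$ has risk $sq$. Now write $t=t_s<1/k_2$ and take the monotone test $\delta=\mathbf 1_{N_t\ge1}$. It has $g_1(u)=e^{-(u\wedge t)}$ and $g_0(u)=1-e^{-(t-u)_+}$. By (5), its risk is at most

$$(1-s)\big[\nu(1-e^{-t})+(p-\nu t)e^{-t}\big]+s\nu\,(t-1+e^{-t}).$$

Since $(1-s)(p-\nu t)=s\nu(e^t-1)$, this equals the second entry of the minimum. Finally, $-\Phi_I''(s)=1/s$. ∎

The example of [6] has $k_1=0.04$ and $k_2=0.8$. Numerical quadrature of (15) gives about $0.106$. The step from $0.096$ to $0.101$ reported there is thus already close to half of the largest gain that (15) allows for these averages.

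### C. Capacity under sojourn time and power constraints

Let $C(r_1,r_2,\sigma)$ be the supremum of $\bar{\mathbb I}(X)$ over inputs with $k_1\le r_1$, $k_2\le r_2$ and $p\le\sigma$. Let $C_{\rm RT}(r_1,r_2,\sigma)$ be the same supremum over telegraph inputs. For $\sigma=1$, these are the constraints of [6].

**Theorem III.4.** *For all $r_1,r_2>0$ and $\sigma\in(0,1]$,*

$$C_{\rm RT}\le C\le\frac e{e-1}\,C_{\rm RT}.$$

*If $\lambda_0>0$, the supremum of $C/C_{\rm RT}$ over $(r_1,r_2,\sigma)$ equals $e/(e-1)$.*

*Proof.* The input $M$ is admissible whenever $X$ is, so the bounds follow from (1).

For sharpness, let On be rare and choose $\sigma=\varepsilon$, $r_2=1/\ell$ and $r_1=\varepsilon/((1-\varepsilon)\ell)$. The input $X^{\varepsilon,1}$ is admissible, so $C\ge\varepsilon D-o(\varepsilon)$. Every admissible telegraph input has $\nu\le\varepsilon/\ell$ and

$$\mathbb P[\Xi=1,\ U\le(1+\eta)\ell]\le\varepsilon(1-e^{-1-\eta}).$$

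The uniform bound (13) gives $C_{\rm RT}\le\varepsilon D(1-e^{-1-\eta})+o(\varepsilon)$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

### D. Inputs with more than two levels

For a stationary input with $d$ intensity levels, the natural counterpart of $M$ is its *Markov approximation*. This is the stationary chain with the same occupation probabilities and the same frequency of each transition. No factor independent of $d$ is possible.

**Theorem III.5.** *Fix $d\ge3$ distinct nonnegative intensity levels. Over stationary inputs with these levels, the ratio of the information rate to that of the Markov approximation has supremum at least*

$$\big(1-e^{-1/(d-1)}\big)^{-1}>d-\tfrac12.$$

The construction in Appendix B moves directly between the extreme levels, whereas its Markov approximation performs a random walk between them.

## IV. Discussion

For stationary binary inputs without feedback, the two-state Markov model determines the best information rate at given average sojourn times up to the factor $e/(e-1)$. Hidden promoter states, refractory periods and correlations between sojourns cannot increase this factor. The ACID of the telegraph model, computed in [5], [6], thereby gives a converse for inputs whose own ACID is out of reach.

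Several questions remain. Our extremal examples have a duty cycle tending to $0$ or $1$, and the best factor at a fixed duty cycle may be smaller. The capacity bound of Theorem III.4 always holds, but its sharpness is proved only with dark current and an average power constraint. We have not identified the optimal sojourn time distributions at fixed $(k_1,k_2)$. Finally, we do not know whether the linear growth in Theorem III.5 has a matching upper bound.

## Appendix A: Proof of Lemma III.1

Let $Z$ be the conditional probability of $\Xi=1$ given the past counts. The function $\chi(z)=\Psi(z)/z$, with $\chi(0)=\Psi'(0)$, is continuous and nonincreasing on $[0,1]$, and $\chi(1)=0$. Moreover,

$$\mathcal R_\Phi(X)=\mathbb E[\Psi(Z)]=\mathbb E[\Xi\,\chi(Z)]. \tag{16}$$

Let $P_\alpha$ and $P_\beta$ be the laws of the reversed counts under constant intensity. Their likelihood ratio is $\mathcal L_t=(\alpha/\beta)^{N_t}e^{(\beta-\alpha)t}$, with $0^0=1$. Under $P_\alpha$, the variable $\ln\mathcal L_t$ has mean $Dt$ and variance $O(t)$.

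*Upper bound.* Put $A_t=\{\ln\mathcal L_t\ge Dt-t^{2/3}\}$. The inequalities of Chebyshev and Markov give

$$P_\alpha(A_t)\to1\quad(t\to\infty),\qquad P_\beta(A_t)\le e^{-Dt+t^{2/3}}.$$

Let $T=(1+\eta)\ell$ and $A=A_{\sqrt\ell}\cap A_T$. Distinguish the cases $U\le\sqrt\ell$, $\sqrt\ell<U\le T$ and $U>T$. By (4),

$$\mathbb P[\Xi=0,\ A]\le\nu\sqrt\ell+\nu T\,P_\beta(A_{\sqrt\ell})+P_\beta(A_T)=o(\varepsilon).$$

The event $A$ is determined by the counts, so

$$\mathbb E[\Xi(1-Z)\mathbf 1_A]=\mathbb E[(1-\Xi)Z\,\mathbf 1_A]=o(\varepsilon).$$

For every $\zeta\in(0,1)$ we have $\chi(z)\le\chi(1-\zeta)+\chi(0)(1-z)/\zeta$. Letting $\varepsilon\to0$ and then $\zeta\to0$ shows that $A$ contributes $o(\varepsilon)$ to (16). Its complement contributes at most

$$\chi(0)\,\mathbb P[\Xi=1,\ A^c]\le\chi(0)\big(\mathbb P[\Xi=1,\ U\le T]+\varepsilon P_\alpha(A^c)\big).$$

All estimates are uniform over the stated inputs, which proves (13).

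*Lower bound.* Let $r\le\nu/(1-\varepsilon)$ be the exit rate of the common state, so that $r\ell\to0$. Let $Q$ be the law of the reversed counts given $\Xi=0$. Since common sojourn times are exponential, two facts hold.

1. Given $\Xi=1$ and $U=u$, the reversed counts have law $P_\alpha$ on $[0,u]$, followed by an independent copy of $Q$.
2. The measure $Q$ dominates $e^{-ru}$ times the law consisting of $P_\beta$ on $[0,u]$, followed by an independent copy of $Q$.

Let $u\le(1-\eta)\ell$ and $E_u=\{\mathcal L_u\le\varepsilon^{-1+\eta/2}\}$. The logarithm of this threshold exceeds $Du$ by at least $\eta D\ell/2$. Hence $P_\alpha(E_u^c)=O(1/\ell)$, uniformly in $u$. The two facts give

$$\mathbb E[Z\,\mathbf 1_{E_u}\mid\Xi=1,U=u]\le\varepsilon^{-1+\eta/2}e^{r\ell}\,\mathbb E[Z\mid\Xi=0]\le\frac{\varepsilon^{\eta/2}e^{r\ell}}{1-\varepsilon}\to0.$$

Thus $Z\to0$ in conditional probability, uniformly over these $u$. Continuity of $\chi$ at $0$ and (16) prove (14). ∎

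## Appendix B: Proof of Theorem III.5

Let $\lambda_0$ and $\lambda_1$ be the extreme levels. Take $X=X^{\varepsilon,1}$ with Off rare, so that each Off period has length $\ell$. For $0<h<\ell/(2d)$, modify every Off period as follows. At its start the input descends through all intermediate levels, and at its end it ascends through them. Each of these visits lasts $h$. Call the resulting input $X^h$ and its Markov approximation $\tilde M^h$. Keep $\varepsilon$ fixed and let $h\to0$.

*The input loses no information in the limit.* The output $Y^h$ of $X^h$ can be realized as $Y$ plus extra counts of mean rate $\rho_h\to0$. Label each count of $Y^h$ as original or extra, and let $\bar\lambda_h$ be the mean rate of $Y^h$. Comparison with independent Bernoulli labels shows that the conditional entropy of the labels given $Y^h$ is at most $\bar\lambda_hH_b(\rho_h/\bar\lambda_h)$ per unit time, where $H_b$ is the binary entropy. This tends to zero. The labels and $Y^h$ determine $Y$, and $X^h$ determines $X$. The chain rule therefore gives

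$$\liminf_{h\to0}\bar{\mathbb I}(X^h)\ge\bar{\mathbb I}(X).$$

*The approximation slows down.* The chain $\tilde M^h$ crosses each edge between neighboring levels with frequency $\nu$ in either direction. From an intermediate level it thus moves up or down with probability $1/2$. An excursion from one extreme level reaches the other with probability $\theta=1/(d-1)$.

Deleting the time spent at intermediate levels leaves a two-state chain whose rates tend to $\theta k_1$ and $\theta k_2$. The expected deleted time in any bounded window tends to zero. So $\tilde M^h$ and $M^\theta$ can be coupled to agree at time $0$ with probability tending to one, and to disagree on a subset of $[-T,0]$ whose expected length tends to zero. The joint law of the intensity at time $0$ and the counts in $[-T,0)$ then converges in total variation.

Consequently Liptser's integrand at time $T$ for $\tilde M^h$ converges to that for $M^\theta$. By Jensen's inequality and martingale convergence, this integrand decreases to the information rate as $T\to\infty$. Hence

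$$\limsup_{h\to0}\bar{\mathbb I}(\tilde M^h)\le\bar{\mathbb I}(M^\theta).$$

The supremum in question is therefore at least $\bar{\mathbb I}(X)/\bar{\mathbb I}(M^\theta)$. By Theorem III.2, this ratio tends to $(1-e^{-\theta})^{-1}>\theta^{-1}+\tfrac12$ as $\varepsilon\to0$. ∎
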